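# Time-Consistency of Optimal Controls for Forward-Backward Stochastic Differential Equations: A Converse to the Dynamic Programming Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the control of a decoupled forward-backward stochastic differential equation with a vector-valued backward state $Y$ and cost $\varphi(t,X(t),Y(t))$. We determine when Bellman's principle of optimality holds for all horizons and all bounded uniformly continuous terminal functions. It holds if and only if the minimized Hamiltonian *closes*, that is, depends only on the scalar cost and its first two spatial derivatives. Equivalently, the value function obeys a comparison principle. Equivalently again, it is a monotone transform of the value of one of Peng's scalar recursive problems.

We assume a compact control set, smooth Lipschitz coefficients, bounded forward coefficients, and a cost strictly increasing in one component. The control must be effective in one of three explicit senses. The volatility must be nonzero on a dense set, and the generator must not respond to noise absent from the forward equation. Convexity, ellipticity, uniqueness of minimizers and existence of optimal controls are not needed.

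If the Hamiltonian closes on no open set, the principle fails for an open dense set of terminal functions in the uniform norm. As an application, we classify the time-consistent utilitarian planners in a class of Epstein–Zin economies.

**Keywords.** Time-consistency, controlled forward-backward stochastic differential equation, dynamic programming principle, comparison principle, recursive utility.

**AMS subject classifications.** 93E20, 49L20, 60H10, 91B16.

## 1 Introduction

Let $W$ be a $d$-dimensional Brownian motion, $U$ a compact metric space, and $T>0$. Denote by $\mathbb F^t$ the augmented filtration generated by the increments of $W$ after $t$, and put

$$\mathscr U_t=\{u:[t,T]\times\Omega\to U\mid u\text{ is }\mathbb F^t\text{-progressively measurable}\}.$$

Let $\mathscr H$ be the space of bounded uniformly continuous maps $\mathbb R^n\to\mathbb R^m$, with the uniform norm. Given a horizon $S\in(0,T]$, a terminal function $h\in\mathscr H$, an initial pair $(t,x)\in[0,S)\times\mathbb R^n$ and $u\in\mathscr U_t$, consider the forward-backward stochastic differential equation (FBSDE, for short)

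$$\begin{cases}dX(r)=b(r,X,u)\,dr+\sigma(r,X,u)\,dW(r),\\ dY(r)=-g(r,X,u,Y,Z)\,dr+Z\,dW(r),\\ X(t)=x,\qquad Y(S)=h(X(S)),\end{cases}\tag{1.1}$$

with the cost functional

$$J(t,x;u)=\varphi(t,x,Y(t)).\tag{1.2}$$

**Problem (N).** Minimize (1.2) over $u\in\mathscr U_t$.

The infimum is denoted by $V(t,x;h)$, with $S$ understood. Running costs are included by adding a component to $Y$. In particular, (1.2) covers the Bolza functional

$$\mathbb E\Big[h^0(X(S))+\int_t^S g^0(r,X,u,Y,Z)\,dr\Big]+\gamma(t,x,Y(t)),$$

and $h^0$ is then part of the terminal function. Costs of this form were studied by Peng [18], Lim–Zhou [13] and Yong [23].

If $m=1$ and $\varphi(t,x,y)=y$, the problem satisfies the dynamic programming principle (Peng [17]). Wang–Yong–Zhou [20] discovered that the forward-backward structure alone can destroy this principle. They gave examples, and argued from the maximum principle that time-inconsistency should be generic. Karnam–Ma–Zhang [8] had earlier linked time-inconsistency to the absence of a comparison principle for multi-dimensional backward equations (BSDEs, for short). Recent work, such as [14, 15, 16], concentrates on constructing equilibrium strategies.

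This leaves a prior question: *which forward-backward problems are time-consistent?* A natural guess is that the cost must solve a scalar BSDE under every control. The guess is wrong.

**Example 1.1.** Let $U=[-1,1]\times[0,2\pi]$, $dX=u_1dr+dW$, $\varphi=y_1$, and

$$g=\big(u_1^2+\cos(y_2-\iota u_2),\ 0\big),\qquad \iota\in\{0,1\}.$$

In both cases the equation for the cost $Y_1$ involves $Y_2$. The results below show that for $\iota=0$ the problem is time-inconsistent for an open dense set of terminal functions. For $\iota=1$ it is time-consistent for all of them, because minimization over $u_2$ removes $y_2$.

We show that this mechanism is the only one. Our main results, under hypotheses (H1)–(H3) of Section 2, are the following.

(i) Bellman's principle holds for all horizons and terminal functions exactly when the minimized Hamiltonian closes. In that case the value is a monotone transform of that of a scalar recursive problem, and every optimal control stays optimal (Theorem 2.3).

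(ii) If the Hamiltonian closes on no open set, the principle fails for an open dense set of terminal functions, however short the time interval (Theorem 2.4). This gives a rigorous form to the genericity argued for in [20].

(iii) Time-consistency for all data forces the indifference surfaces of $\varphi(t,x,\cdot)$ to be parallel hyperplanes (Proposition 2.5).

(iv) In a class of Epstein–Zin economies, exactly two families of utilitarian planners are time-consistent for all positive bequests. In one of them the agents' utilities are not additive (Proposition 4.2).

These results concern open sets of terminal functions, and do not decide the question for a single one. Running costs depending on the initial time, and non-separable terminal costs $h^0(X(S),Y(t))$, are allowed in [20] but are not treated here.

Section 2 states the results and Section 3 relates them to earlier work. Section 4 gives applications. Sufficiency is proved in Section 5 and necessity in Section 6.

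## 2 The Main Results

### 2.1 Preliminaries: Notations and Bellman's Principle

We write $y=(y_1,y')$ and $a=\frac12\sigma\sigma^\top$. Matrices with $m$ rows are split in the same way as $y$, and gradients are row vectors. The standard basis vectors are $\mathbf e_k$, and $\mathbb E_s$ is conditional expectation at time $s$. The letters $K,c>0$ denote constants that may change between lines.

**(H1)** The maps $b,\sigma,g,\varphi$ are smooth in $(t,x,y,z)$. On sets where $(y,z)$ is bounded, they are bounded and uniformly continuous, and their derivatives in these variables are bounded. The first and second derivatives of $g$ in $(y,z)$ are globally bounded, and

$$|g_t|+|g_x|\le K(1+|y|+|z|),\qquad \partial\varphi/\partial y_1\ge c_0>0.$$

We use the standard conditional $L^k$ estimates for Lipschitz SDEs and BSDEs [24] without further comment. In particular, (1.1) is uniquely solvable and $Y$ is bounded. Replacing $h$ by $\tilde h$ changes $Y$ by at most $K\|h-\tilde h\|_\infty$, uniformly in the control.

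Let $u\oplus_s\tilde u$ be the control equal to $u$ before $s$ and to $\tilde u$ afterwards.

**Definition 2.1.** Fix $S$, $h$ and $(t,x)$. The *regret* of $u\in\mathscr U_t$ at time $s\in[t,S)$ is

$$\mathcal R_s(u)=\sup_{\tilde u\in\mathscr U_t}\mathbb E\Big[\Big(\varphi\big(s,X^u(s),Y^u(s)\big)-\varphi\big(s,X^u(s),Y^{u\oplus_s\tilde u}(s)\big)\Big)^+\Big].$$

*Bellman's principle holds at* $(t,x)$ if

$$\inf_{u\in\mathscr U_t}\big[\mathcal R_t(u)+\mathcal R_s(u)\big]=0\qquad\text{for every }s\in(t,S).$$

Note that $\mathcal R_t(u)=J(t,x;u)-V(t,x;h)$. An optimal control is time-consistent precisely when all its regrets vanish. Definition 2.1 asks for less, since it involves only two dates and only approximate optimality. Where it fails, no optimal control is time-consistent.

### 2.2 The Hamiltonian and the Hypotheses

A *jet* is a triple $(y,p,P)\in\mathbb R^m\times\mathbb R^{m\times n}\times(\mathbb S^n)^m$. It represents the value and the first two derivatives of a function $h$ at $x$. Define

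$$\mathbf H(t,x,u,y,p,P)=\operatorname{tr}[Pa]+pb+g(t,x,u,y,p\sigma)\in\mathbb R^m,$$

$$H(t,x,y,p,P)=\min_{u\in U}\varphi_y(t,x,y)\,\mathbf H(t,x,u,y,p,P)-\varphi_t(t,x,y),\tag{2.1}$$

where the trace is taken componentwise. The jet of the scalar function $\varphi(t,\cdot,h(\cdot))$ is

$$v=\varphi,\qquad q=\varphi_x+\varphi_yp,\qquad Q=\varphi_{xx}+\varphi_{xy}p+p^\top\varphi_{yx}+p^\top\varphi_{yy}p+\sum_i\varphi_{y_i}P^i.$$

By (H1), $(v,q,Q;y',p',P')$ are global coordinates on jets.

**Definition 2.2.** The Hamiltonian *closes at time $t$ on an open set* $G\subset\mathbb R^n\times\mathbb R^m$ if, in these coordinates and for $(x,y)\in G$, it is independent of $(p',P')$ and locally constant in $y'$. It *closes* if this holds at all times on the whole space, that is, if $H=F(t,x,v,q,Q)$ for some function $F$.

For $\varphi=y_1$, closure says that

$$\min_{u\in U}\Big\{\operatorname{tr}[Qa]+qb+g_1\big(t,x,u,(v,y'),(q\sigma,p'\sigma)\big)\Big\}\quad\text{does not depend on }(y',p').\tag{2.2}$$

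For necessity, the control must have some effect.

**(H2)** One of the following holds.

(a) *Volatility control.* For each $t$ and a dense set of $x$, the map $u\mapsto a(t,x,u)$ is not constant.

(b) *Drift control.* The map $\sigma$ is independent of $u$. For each $t$ and a dense set of $x$, the map $u\mapsto b(t,x,u)$ is not constant. For some $\kappa\in(0,1)$,
$$|g(t,x,u,y,z)-g(t,x,\tilde u,y,z)|\le K(1+|y|+|z|^\kappa).$$

(c) *Backward control.* The maps $b,\sigma$ are independent of $u$. Whenever a point of $C=\operatorname{conv}g(t,x,U,y,z)$ minimizes over $C$ both the linear form $\varphi_y(t,x,y)$ and another linear form, the latter is a nonnegative multiple of the former.

For sufficiency, we need a condition on the noise. Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto the range of $\sigma(t,x,u)^\top$.

**(H3)** For a dense set of $(t,x,u)$, we have $\sigma\neq0$ and $g(t,x,u,y,z)=g(t,x,u,y,z\Pi)$ for all $(y,z)$.

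The second requirement is automatic if $\sigma$ has rank $d$ or if $g$ is free of $z$. For $d=1$, the setting of [20], (H3) only says that $\sigma\ne0$ on a dense set.

### 2.3 Characterization of Time-Consistency

For a scalar generator $f$, let $V_f$ be the value of Problem (N) with the same $b,\sigma,U$ and with $m=1$, $g=f$, $\varphi=y$. This is Peng's problem.

**Theorem 2.3.** *Let (H1)–(H3) hold. The following are equivalent, where $S$, $(t,x)$ and the terminal functions range over all their possible values.*

(i) *Bellman's principle holds.*

(ii) *For all $u$ and $s$, $\mathcal R_s(u)\le K\sqrt{\mathcal R_t(u)}$, with $K$ depending only on the coefficients and $\|h\|_\infty$.*

(iii) *If $\varphi(S,\cdot,h(\cdot))\le\varphi(S,\cdot,\tilde h(\cdot))$, then $V(t,x;h)\le V(t,x;\tilde h)$.*

(iv) *The Hamiltonian closes.*

(v) *There are a smooth function $\Phi(t,x,\cdot)$ with positive derivative, a vector field $\lambda\in C_b^\infty([0,T]\times\mathbb R^n;\mathbb R^m)$, and a scalar generator $f$ as in (H1), such that*

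$$\varphi(t,x,y)=\Phi\big(t,x,\lambda(t,x)\cdot y\big),\qquad V(t,x;h)=\Phi\Big(t,x,V_f\big(t,x;\lambda(S,\cdot)\cdot h\big)\Big).$$

The implication (i)$\Rightarrow$(iv) has a local form, which does not use (H3). Let $\mathscr B(t_0,S)$ be the set of $h\in\mathscr H$ for which Bellman's principle holds at every point of $[t_0,S)\times\mathbb R^n$.

**Theorem 2.4.** *Let (H1)–(H2) hold and let $t_0<S$. Then $\mathscr B(t_0,S)$ is closed. If $\bar h$ is an interior point, then $H$ closes at time $S$ on a neighborhood of the graph of $\bar h$. In particular, if $H$ closes at time $S$ on no nonempty open set, then $\mathscr B(t_0,S)$ is nowhere dense for every $t_0<S$.*

**Proposition 2.5.** *Let (H1) hold. Suppose that $H$ closes at time $t$ near $(x,y)$ and that $\sigma(t,x,u)\ne0$ for some $u$. Then, at $(t,x,y)$,*

$$\varphi_ye=0\ \Longrightarrow\ \varphi_{yy}e=0\qquad(e\in\mathbb R^m).\tag{2.3}$$

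*If $H$ closes and (H3) holds, then $\varphi=\Phi(t,x,\lambda\cdot y)$, where*

$$\Phi(t,x,v)=\varphi(t,x,v\mathbf e_1),\qquad \lambda(t,x)=(\varphi_y/\varphi_{y_1})(t,x,0)^\top.$$

**Remark 2.6.** The last hypothesis of Theorem 2.4 is itself typical. Let $m\ge2$ and $\varphi=y_1+\gamma(t,x,y')$. Adding $\varepsilon\sin y_2$ to the running cost $g_1$ adds the same term to $H$. At time $S$ and on a given ball, at most one $\varepsilon$ can give closure. So for all but countably many $\varepsilon$, closure holds on no open set.

**Remark 2.7.** Hypothesis (H2) cannot be dropped. Let $U=[-1,1]$, $\varphi=y_1$, $dX=dW$ and $g=(u^2+y_2,0)$. Then $u\equiv0$ is optimal at all times, but $H=\frac12Q+y_2$.

The same conclusions hold for $dX=u\,dr+dW$ and $g=(u^2+y_2-uz_1,-uz_2)$. Here the generator cancels the drift by Girsanov's theorem. Thus $\kappa=1$ cannot be allowed in (H2)(b).

## 3 Comparisons with the Existing Results

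### 3.1 Comparison with Peng [17] and Karnam–Ma–Zhang [8]

Theorem 2.3 is a converse to Peng's principle: under (H1)–(H3), his problems account for the values of all problems that are time-consistent for all data.

The equivalence (i)$\Leftrightarrow$(iii) makes precise, in this Markovian setting, the link with comparison proposed in [8]. The comparison that matters is the one for the value function. Comparison for each fixed control, the type of property studied by Hu–Peng [6], is not necessary. It fails in Example 1.1 with $\iota=1$ for the order defined by $\varphi$, since under a fixed control the cost depends on $h_2$.

### 3.2 Comparison with Wang–Yong–Zhou [20]

It was observed in [20] that decision makers at different dates carry different forward adjoint processes, so one control is unlikely to satisfy all their stationarity conditions. This observation is our starting point. It does not by itself give a proof, because different multipliers can select the same control, especially when $U$ is finite. We force a disagreement by adding a small, rapidly oscillating term to $h$.

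The minimization in (2.1) is the local optimality condition of the equilibrium HJB equation in [20]. Suppose that (H3) holds, $H$ closes, and that equation has a classical solution $\Theta$, bounded together with its derivatives. Then $\varphi(t,x,\Theta)$ solves a scalar HJB equation. Step 2 of Section 5, with $\eta=0$, shows that no control has a lower cost than the equilibrium strategy.

Lü–Ma–Wang [16] characterize multiplicative discount functions by existence and uniqueness of continuous equilibria for all data. Their theorem has the same all-data form as ours, but concerns a different property and a different source of inconsistency.

### 3.3 Comparison with Axiomatic Results

Rigidity from dynamic consistency goes back to Strotz [19]. See Karni–Schmeidler [9] for expected utility, [3, 11] for nonlinear expectations, and Jackson–Yariv [7] for collective choice. These later works require consistency of a whole preference order or valuation. Here one control system is fixed, and only nearly optimal controls are tested. This weaker requirement admits further examples, such as family (B) in Proposition 4.2.

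## 4 Applications

### 4.1 Nonlinear Functions of Conditional Expectations

If $g=0$, then $J=\varphi(t,x,\mathbb E[h(X(S))])$, a cost of the kind studied in [1].

**Proposition 4.1.** *Let (H1)–(H3) hold with $g=0$. Suppose that for each $(t,x)$ some $u$ makes $a(t,x,u)$ positive definite. Then Bellman's principle holds for all data if and only if $\varphi=\Phi(t,x,\lambda\cdot y)$ with a constant vector $\lambda$.*

*Proof.* For constant $\lambda$ the Hamiltonian closes. Conversely, assume closure and take $\lambda(t,x)$ from Proposition 2.5. Apply (2.2) to the transformed generator (5.1) below, with $y'=0$, $q=0$ and $Q=0$. Comparing $p'=0$ with $p_i=\lambda_{i,x}$ gives

$$\max_u\sum_{i\ge2}\lambda_{i,x}\,a\,\lambda_{i,x}^\top=0.$$

Hence $\lambda_x=0$. Independence of $y'$ then gives $\lambda_t=0$. ∎

The aggregator $\varphi=y_1-y_2^2$ of mean-variance analysis violates (2.3) everywhere. If $\sigma(S,x,\cdot)\not\equiv0$ for each $x$, the last conclusion of Theorem 2.4 therefore applies to it, for every generator allowed by (H1)–(H2).

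### 4.2 Social Planner Problems with Epstein–Zin Utilities

Consider $m\ge2$ agents with common wealth

$$dX=\Big[b_0(X,\pi)-\sum_ic_i\Big]dr+\sigma_0(X,\pi)\,dW,\qquad c_i\ge0,\quad\sum_ic_i\le\bar c.$$

Here $n=d=1$, $\bar c>0$, and $\pi$ ranges over a compact set. We assume that $b_0,\sigma_0$ are as in (H1) and that $\sigma_0\ne0$ on a dense set. We also assume that either $\sigma_0$ is free of $\pi$ or (H2)(a) holds.

As in [20, 22], each agent has an Epstein–Zin generator. We write it as

$$g_i(c_i,y_i)=\alpha_i^{-1}\big[c_i^{\alpha_i}\hat y_i^{\,k_i}-\rho_i\hat y_i\big],\qquad\hat y_i=(1-\gamma_i)y_i,\qquad k_i=1-\frac{\alpha_i}{1-\gamma_i},$$

and take $0<\alpha_i<1$ and $0\le\gamma_i<1$. The planner maximizes $\sum_i\lambda_iY_i(t)$, with constants $\lambda_i>0$.

The bequest $h$ lies in the open set $\mathscr H_+$ of functions whose components have positive infima. Locally uniformly in $h$, each $Y_i$ stays in a compact subinterval of $(0,\infty)$. We may therefore modify $g_i$ outside that interval and apply our results to $-Y$.

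**Proposition 4.2.** *Bellman's principle holds for all $h\in\mathscr H_+$ in each of the following cases.*

(A) *The utilities are additive, that is, $\alpha_i=1-\gamma_i$, and the $\rho_i$ are equal.*

(B) *All $\gamma_i=0$, and $\alpha_i,\rho_i,\lambda_i$ do not depend on $i$.*

*In every other case, $\mathscr B(t_0,S)$ is nowhere dense in $\mathscr H_+$.*

*Proof.* Suppose $\mathscr B(t_0,S)$ has an interior point. By Theorem 2.4, on an open set of $y$ and for every $q$, the function

$$\max_c\sum_i\big[\lambda_ig_i(c_i,y_i)-qc_i\big]$$

is locally a function of $\lambda\cdot y$. For large $q$ the maximizer is $c_i=(\lambda_i\hat y_i^{k_i}/q)^{1/(1-\alpha_i)}$. By the envelope theorem,

$$\frac{1-\gamma_i}{\alpha_i}\Big[k_i\,(\lambda_i/q)^{\alpha_i/(1-\alpha_i)}\,\hat y_i^{\,k_i/(1-\alpha_i)-1}-\rho_i\Big]$$

is independent of $i$. The $i$th expression involves only $q$ and $y_i$, so it cannot depend on $y_i$. Thus $k_i=0$ or $k_i=1-\alpha_i$, and the latter means $\gamma_i=0$. Matching the dependence on $q$ gives (A) or (B).

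In case (A), $\lambda\cdot Y$ solves a scalar BSDE, and Theorem 5.1 applies with $m=1$.

In case (B), the common generator $f$ is concave and homogeneous of degree one. Hence $\sum_if(c_i,y_i)\le f(c,\sum_iy_i)$, where $c=\sum_ic_i$. By scalar comparison, $\sum_iY_i\le\bar Y$, where $\bar Y$ has generator $f(c,\cdot)$ and terminal function $\sum_ih_i$.

Given $(\pi,c)$, let $Y_i$ solve the linear BSDE with generator $Y_if(c/\bar Y,1)$ and terminal function $h_i$. Then $Y_i>0$ and $\sum_iY_i=\bar Y$. Moreover, $Y_i$ is the utility of the admissible allocation $c_i=cY_i/\bar Y$. So every control of the scalar problem lifts to a control with no larger regrets, and Theorem 5.1 with $m=1$ applies again. ∎

### 4.3 Purely Backward Control

Example 1.1 of [20] and the leader's problem in its Stackelberg example have the form

$$\varphi=y_1,\qquad g=\big(y_2+u+u^2,\ k(t)u+\tilde k(t)y_2\big),\qquad k\ne0.$$

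Take $U=[-1,1]$ and any uncontrolled forward equation satisfying (H1). The set $C$ is the convex hull of a parabolic arc. It has a unique supporting line at the best point $u=-\frac12$, so (H2)(c) holds. Since $H$ contains the additive term $y_2$, it closes nowhere, and Theorem 2.4 applies.

## 5 Verification Theorem

**Theorem 5.1.** *Let (H1) and (H3) hold, with $m\ge1$. If $H$ closes, then (ii) and (v) of Theorem 2.3 hold.*

The lower bound for the value is a verification argument. The upper bound is harder, because the minimizer in (2.2) may be discontinuous and may depend on the backward unknowns. We use two standard facts about parabolic equations.

**(P1)** (Krylov [10, Section 6.4].) Let $f$ be a scalar generator as in (H1), and let $\eta>0$. For terminal data in $C_b^\infty$, the equation

$$w_t+\eta\Delta w+\min_u\big\{\operatorname{tr}[w_{xx}a]+w_xb+f(t,x,u,w,w_x\sigma)\big\}=0$$

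has a solution in $C_b^{1+\alpha/2,2+\alpha}([0,S]\times\mathbb R^n)$ for some $\alpha\in(0,1)$.

**(P2)** Let $A_0(t,x)$ be bounded, Hölder continuous and uniformly positive definite, and let $h'\in C_b^\infty$. There is $\varepsilon_0>0$ with the following property. Let $A_1$ be Hölder continuous with $|A_1-A_0|\le\varepsilon_0$. Let $G(t,x,y',p')$ be $L$-Lipschitz in $(y',p')$, with $|G(t,x,0,0)|\le L$, and Hölder continuous in $(t,x)$ for bounded $(y',p')$. Then the system

$$\Theta'_t+\operatorname{tr}[\Theta'_{xx}A_1]+G(t,x,\Theta',\Theta'_x)=0,\qquad\Theta'(S,\cdot)=h',$$

has a unique solution of class $C_b^{1+\alpha/2,2+\alpha}$, for some $\alpha$, on any $[t_1,S]\subset[0,S]$. The uniform norms and the $\frac14$-Hölder norms of $\Theta'$ and $\Theta'_x$ are bounded by a constant $R$ depending only on $A_0,L,h',T$.

Fact (P2) follows from the linear theory in [12, Chapter IV]. The bound $R$ comes from the local $W_k^{1,2}$ estimate for $A_0$ with large $k$, in which $\operatorname{tr}[\Theta'_{xx}(A_1-A_0)]$ is absorbed.

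*Proof of Theorem 5.1.*

**Step 1. Reduction to $\varphi=y_1$.** By Proposition 2.5, $\varphi=\Phi(t,x,\lambda\cdot y)$ with $\lambda_1=1$. Replacing $\varphi$ by $\lambda\cdot y$ changes regrets by bounded factors. It preserves closure, since the old and new Hamiltonians are related by $H=\Phi_v\tilde H-\Phi_t$.

Now take $\lambda(r,X)\cdot Y$ as the new first component. By Itô's formula its generator is

$$\lambda\cdot g-\sum_i\Big\{y_i\big(\lambda_{i,t}+\lambda_{i,x}b+\operatorname{tr}[\lambda_{i,xx}a]\big)+\lambda_{i,x}\sigma z_i^\top\Big\},\tag{5.1}$$

with $(y,z)$ expressed linearly in the new variables. This change preserves (H1), (H3) and closure. We may thus assume $\varphi=y_1$.

Set $f(t,x,u,v,\zeta)=g_1(t,x,u,(v,0),(\zeta,0))$. By (2.2), $F$ is the minimized Hamiltonian of $f$. Moreover,

$$\operatorname{tr}[Qa]+qb+g_1\big(t,x,u,(v,y'),(q\sigma,z')\big)\ge F(t,x,v,q,Q)\quad\text{for all }u,y',z'.\tag{5.2}$$

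On the dense set in (H3) this holds because $z'\Pi=p'\sigma$ for some $p'$. Elsewhere it follows by continuity.

Until the end of the proof, let $h\in C_b^\infty$. Fix $\eta\in(0,1)$ and let $w$ be given by (P1) with terminal value $h_1$. By the maximum principle, $w$ is bounded uniformly in $\eta$.

**Step 2. The lower bound.** On an enlarged space, add $\sqrt{2\eta}\,dB$ to the forward equation, where $B$ is an independent $n$-dimensional Brownian motion. For $u\in\mathscr U_t$, let $(X^\eta,Y^\eta)$ be the resulting solution, with $g$ still evaluated at the integrand of $W$. Then

$$\big\|\sup_r|Y^\eta(r)-Y(r)|\big\|_{L^2}\le K_h\sqrt\eta,\tag{5.3}$$

uniformly in $u$.

Put $D=Y_1^\eta-w(\cdot,X^\eta)$ and linearize $g_1$ in $(y_1,z_1)$. By (5.2), $D$ solves a linear scalar BSDE with bounded coefficients, zero terminal value and a nonnegative source. Therefore

$$D\ge0,\qquad D(t)\ge\mathbb E[\mathcal E(s)D(s)],$$

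where $\mathcal E$ is the associated positive stochastic exponential. Both $D$ and $\mathbb E[\mathcal E(s)^{-1}]$ are bounded. The Cauchy–Schwarz inequality gives $\mathbb ED(s)\le K\sqrt{D(t)}$.

The inequality $D\ge0$ also holds for each control $u\oplus_s\tilde u$, and these controls share the same $X^\eta(s)$. With (5.3), we obtain

$$V(t,x;h)\ge w(t,x)-K_h\sqrt\eta,\qquad\mathcal R_s(u)\le K\sqrt{D(t)}+K_h\sqrt\eta.\tag{5.4}$$

Here $K$ depends on $h$ only through $\|h\|_\infty$.

**Step 3. A relaxed feedback.** Define

$$\mathbb H(t,x,u,y',p',Q)=\operatorname{tr}[Qa]+w_xb+g_1\big(t,x,u,(w,y'),(w_x\sigma,p'\sigma)\big).$$

By closure, its minimum over $u$ is $F^*(t,x,Q)=F(t,x,w,w_x,Q)$.

Fix $\varepsilon\in(0,1)$. Let $\phi_\varepsilon$ be a mollifier in $Q$ supported in the $\varepsilon$-ball, and set

$$A(t,x)=\nabla_Q(F^**\phi_\varepsilon)(t,x,w_{xx}).$$

For almost every $Q$, the gradient $\nabla_QF^*$ belongs to $a(t,x,U)$. Hence $A$ is bounded and nonnegative. It is also Hölder continuous. Take $\varepsilon_0$ and $R$ from (P2), with $A_0=A+\eta I$ and with $L$ a constant valid for all the functions

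$$p'b+g'\big(t,x,u,(w,y'),(w_x\sigma,p'\sigma)\big),\qquad u\in U.$$

For a finite set $\{u_1,\dots,u_N\}\subset U$ and $\mu>0$, introduce soft-minimum weights, as in entropy-regularized control [21]:

$$\mathbb H_\mu=-\mu\log\sum_je^{-\mathbb H(u_j)/\mu},\qquad\omega_j=e^{(\mathbb H_\mu-\mathbb H(u_j))/\mu},\qquad\pi_j=(\omega_j*\phi_\varepsilon)\big|_{Q=w_{xx}}.$$

The $\pi_j(t,x,y',p')$ are nonnegative and sum to one. We have

$$\nabla_Q\mathbb H_\mu=\sum_j\omega_ja(u_j),\qquad\sum_j\omega_j\mathbb H(u_j)\le\mathbb H_\mu+\mu\log N.$$

Choose the finite set sufficiently dense, and then $\mu$ small. This makes $\mathbb H_\mu$ as close to $F^*$ as we wish, uniformly for $|y'|,|p'|\le R$ and $|Q-w_{xx}|\le1$. The gradients of the two mollifications are then also close. Thus, for $|y'|,|p'|\le R$,

$$\Big|\sum_j\pi_ja(u_j)-A\Big|\le\varepsilon_0,\qquad\sum_j\pi_j\mathbb H(u_j,w_{xx})\le F^*(w_{xx})+K\varepsilon.\tag{5.5}$$

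The first inequality is what makes (P2) applicable. The averaged diffusion matrix is nearly independent of $(y',p')$, however sharply the weights vary.

Write $\Theta=(w,\Theta')$ and solve

$$\Theta'_t+\eta\Delta\Theta'+\sum_j\bar\pi_j\,\mathbf H'(t,x,u_j,\Theta,\Theta_x,\Theta_{xx})=0,\qquad\Theta'(S,\cdot)=h'.$$

Here $\bar\pi_j(t,x)$ is $\pi_j$ evaluated at the delayed value $(y',p')=(\Theta',\Theta'_x)((t+\delta)\wedge S,x)$. The system is solved successively on the intervals $[S-k\delta,S]$. By induction on $k$, (5.5) and (P2) apply with the same $R$.

The Hölder bound shows that the delay changes $\mathbb H$ by at most $KR\delta^{1/4}$. For small $\delta$ we therefore have

$$\Big|\Theta_t+\eta\Delta\Theta+\sum_j\bar\pi_j\,\mathbf H(t,x,u_j,\Theta,\Theta_x,\Theta_{xx})\Big|\le K\varepsilon,\qquad\Theta(S,\cdot)=h.\tag{5.6}$$

For the first component this uses $w_t+\eta\Delta w+F^*(w_{xx})=0$.

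**Step 4. An admissible control.** We realize the weights by chattering (cf. [4]), and imitate the additional noise using $W$ alone. Divide $[t,S]$ into cells of length $\tau<1/n$. In each cell choose disjoint intervals $I_1,\dots,I_n$ of length $\tau^2$, and put

$$\varsigma=\sqrt{2\eta/\tau}\,\sum_k\mathbf 1_{I_k}\mathbf e_k.$$

On each cell,

$$\int\varsigma\varsigma^\top dr=2\eta\tau I,\qquad\int|\varsigma|\,dr\le K\tau^{3/2}.\tag{5.7}$$

Construct $u\in\mathscr U_t$ and $\hat X$ cell by cell from

$$d\hat X=b(r,\hat X,u)\,dr+\sigma(r,\hat X,u)\,dW+\varsigma\,dW_1,\qquad\hat X(t)=x.$$

In the cell starting at $t_i$, use $u_j$ for a fraction $\bar\pi_j(t_i,\hat X(t_i))$ of the time. Let $\hat Y$ solve the backward equation along $\hat X$. Since $\int_t^S|\varsigma|^2dr\le K\eta$, we have $|\hat Y(t)-Y^u(t)|\le K_h\sqrt\eta$.

By Itô's formula, $\Theta(r,\hat X)$ satisfies the equation of $\hat Y$ up to the additional drift

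$$\mathcal S=\Theta_t+\mathbf H(r,\hat X,u,\Theta,\Theta_x,\Theta_{xx})+\tfrac12\operatorname{tr}[\Theta_{xx}\varsigma\varsigma^\top]+O(|\varsigma|).$$

Within a cell, $\hat X$ moves by $O(\sqrt\tau)$ in every $L^k$. Freezing the arguments at the start of each cell and using (5.6)–(5.7) gives

$$\limsup_{\tau\to0}\Big\|\sup_r\Big|\int_t^r\mathcal S\Big|\Big\|_{L^2}\le K\varepsilon.$$

Apply the BSDE estimate to $\hat Y-\Theta(\cdot,\hat X)+\int_t^\cdot\mathcal S$. It yields $|\hat Y(t)-\Theta(t,x)|\le K\varepsilon$ for small $\tau$. Letting $\varepsilon\to0$, we obtain

$$V(t,x;h)\le w(t,x)+K_h\sqrt\eta.\tag{5.8}$$

**Step 5. Conclusion.** By (5.4) and (5.8), $w\to V$ as $\eta\to0$. The same argument applies to the scalar problem with generator $f$, which has the same $w$. Hence $V=V_f$.

Also, $D(t)\le\mathcal R_t(u)+K_h\sqrt\eta$ by (5.3) and (5.8). Letting $\eta\to0$ in (5.4) gives (ii). Both conclusions extend to $h\in\mathscr H$ by uniform approximation. ∎

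## 6 Some Proofs

### 6.1 Proof of Proposition 2.5

Choose $\nu\in\mathbb R^n$ with $a^*=\max_u\nu^\top a\nu>0$. For $\zeta\in\mathbb R^m$ and $L,N>0$, consider a jet with $p=N\zeta\nu^\top$ and $Q=-N^2L\nu\nu^\top$. Since $g$ grows at most linearly,

$$\varphi_y\mathbf H=\operatorname{tr}\big[(Q-p^\top\varphi_{yy}p)a\big]+O(N).$$

For $L$ large, it follows that $N^{-2}H\to-a^*(L+\zeta^\top\varphi_{yy}\zeta)$ as $N\to\infty$.

If $\varphi_ye=0$, replacing $\zeta$ by $\zeta+e$ leaves $(v,q,Q)$ unchanged. Hence $(\zeta+e)^\top\varphi_{yy}(\zeta+e)=\zeta^\top\varphi_{yy}\zeta$ for all $\zeta$, which proves (2.3).

Under (H3), (2.3) holds everywhere by continuity. The symmetric matrix $\varphi_{yy}$ is then a multiple of $\varphi_y^\top\varphi_y$. So $\varphi_y/\varphi_{y_1}$ does not depend on $y$, and the representation follows. ∎

### 6.2 Two Expansions

The first lemma recovers the Hamiltonian from short horizons, in the spirit of the representation of generators in [2].

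**Lemma 6.1.** *Let $h\in C_b^\infty$, $s=S-\delta$ and $\xi=X(s)$. Uniformly in the control,*

$$Y(s)=h(\xi)+\mathbb E_s\int_s^S\mathbf H\big(S,\xi,u(r),h(\xi),h_x(\xi),h_{xx}(\xi)\big)dr+O(\delta^{3/2}).\tag{6.1}$$

*Consequently,*

$$V(S-\delta,x;h)=\varphi(S,x,h(x))+\delta H\big(S,x,h(x),h_x(x),h_{xx}(x)\big)+O(\delta^{3/2}).\tag{6.2}$$

*Proof.* The pair $(\tilde Y,\tilde Z)=(Y-h(X),Z-h_x\sigma)$ solves a BSDE with zero terminal value. Its generator is $\mathbf H(r,X,u,h,h_x,h_{xx})+O(|\tilde Y|+|\tilde Z|)$. Hence $|\tilde Y|\le K\delta$ and $\mathbb E_s\int_s^S|\tilde Z|^2dr\le K\delta^2$.

Taking conditional expectations and freezing $(r,X)$ at $(S,\xi)$ gives (6.1). Taylor's formula for $\varphi$ then gives (6.2), with a constant control providing the upper bound. ∎

Along a solution of (1.1), define the forward adjoint process of [18, 20] by

$$d\Lambda=g_y^\top\Lambda\,dr+\sum_{j=1}^dg_{z^j}^\top\Lambda\,dW_j,\qquad\Lambda(t)=\varphi_y(t,x,Y(t))^\top,$$

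where $z^j$ is the $j$th column of $z$. All moments of $\sup_r|\Lambda(r)|$ are bounded uniformly in the control.

**Lemma 6.2.** *Let $s\in(t,S]$, and let $\zeta$ be bounded and $\mathcal F^t_s$-measurable. Solve the backward equation on $[t,s]$ with the same $(X,u)$ and terminal value $Y(s)+\zeta$. Then the cost at $t$ changes by*

$$\mathbb E[\Lambda(s)\cdot\zeta]+O(\|\zeta\|_\infty^2).$$

*The constant depends only on the coefficients and on bounds for $\|h\|_\infty$ and $\|\zeta\|_\infty$.*

*Proof.* Let $(\tilde Y,\tilde Z)$ be the change in $(Y,Z)$. Itô's formula and Taylor's formula give

$$\big|\Lambda(t)\cdot\tilde Y(t)-\mathbb E[\Lambda(s)\cdot\zeta]\big|\le K\,\mathbb E\int_t^s|\Lambda|\big(|\tilde Y|^2+|\tilde Z|^2\big)dr.$$

The $L^4$ estimate for BSDEs bounds the right-hand side by $K\|\zeta\|_\infty^2$. It remains to expand $\varphi$. ∎

### 6.3 Steering near the Terminal Time

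A small oscillation in $h$ makes the values of $Y$ attainable shortly before $S$ lie nearly on a segment. The direction of this segment can be prescribed.

**Lemma 6.3.** *Let (H1) and (H2)(a) or (b) hold, and fix $S$. There is a dense set of points, each the center of a ball $\mathcal O$ with the following property. Let $\bar h\in C_b^\infty$ and $e\in C_c^\infty(\mathcal O;\mathbb R^m)$. As $\ell\downarrow0$, there are $h_\ell\to\bar h$ in $\mathscr H$, $s_\ell\uparrow S$ and $\varepsilon_\ell\downarrow0$ such that the following holds for the terminal function $h_\ell$.*

*Fix any control before $s=s_\ell$, and put $\xi=X(s)$. Every continuation $\tilde u$ gives*

$$Y^{\tilde u}(s)=\hat y+\varepsilon_\ell\big[\rho^{\tilde u}e(\xi)+o(1)\big],\qquad\hat y=\bar h(\xi)+o(1),\qquad|\rho^{\tilde u}|\le K.\tag{6.3}$$

*Here $\hat y$ is independent of $\tilde u$, and $\rho^{\tilde u}$ is an $\mathcal F_s^t$-measurable scalar. The errors are uniform in $\omega$ and in the controls. Moreover, for small $\ell$ there are continuations $u^\pm$ with*

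$$\rho^{u^+}-\rho^{u^-}\ge c>0\qquad\text{on }\{\xi\in\mathcal O\}.\tag{6.4}$$

*Proof.* For a vector $\nu$ and a number $\delta\le\ell$ to be chosen, put

$$h_\ell(x)=\bar h(x)+\sqrt\ell\,\cos(\nu\cdot x/\ell)\,e(x),\qquad\vartheta(r)=\nu\cdot X(r)/\ell.$$

Let $s=S-\delta$ and $s'=S-\delta/2$. The BSDE estimate for $Y-\bar h(X)$ on $[s,S]$ gives

$$|Y-\bar h(X)|\le K\sqrt\ell,\qquad\mathbb E_s\int_s^S|Z|^2dr\le K\ell.\tag{6.5}$$

Thus $\mathbb E_s\int_s^S|g|\,dr\le K\ell$. Since $\mathbb E_s\bar h(X(S))=\bar h(\xi)+O(\delta)$, we get

$$Y(s)=\bar h(\xi)+\sqrt\ell\,\big[e(\xi)\,\mathbb E_s\cos\vartheta(S)+O(\sqrt\ell)\big].\tag{6.6}$$

Write $\bar a(u)=\nu^\top a(S,\xi,u)\nu$ and $\bar b(u)=\nu\cdot b(S,\xi,u)$. Every open set contains a closed ball $\overline{\mathcal O}$ on which one of the following three cases holds, for suitable $\nu$ and $u_1,u_2\in U$.

*Case 1: (H2)(a) holds and $\bar a(u_1)<\bar a(u_2)$.* Take $\delta=\ell^2$, $\varepsilon_\ell=\sqrt\ell$ and $\rho=\mathbb E_s\cos\vartheta(S)$. Then (6.3) follows from (6.6).

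Under a constant control $u_i$, the increment of $\vartheta$ over half of $[s,S]$ is a centered Gaussian with variance $\bar a(u_i)$, up to $O(\ell)$ in conditional $L^2$. Let both $u^\pm$ equal $u_2$ on $[s,s')$. Afterwards, let $u^\pm=u_1$ if $\pm\cos\vartheta(s')>0$, and $u^\pm=u_2$ otherwise. Then

$$\rho^{u^+}-\rho^{u^-}=\big(e^{-\bar a(u_1)/2}-e^{-\bar a(u_2)/2}\big)\,\mathbb E_s|\cos\vartheta(s')|+O(\ell).$$

Since $\bar a(u_2)\ge c$, the expectation is bounded below whatever the initial phase $\vartheta(s)$. This proves (6.4).

*Case 2: (H2)(b) holds, $\bar b(u_1)\ne\bar b(u_2)$, and $\sigma(S,\cdot)^\top\nu=0$ near $\overline{\mathcal O}$.* Rescale $\nu$ so that $|\bar b(u_1)-\bar b(u_2)|\le\pi$. Take $\delta=\ell$, with $\varepsilon_\ell$ and $\rho$ as in Case 1.

For $\xi\in\mathcal O$, we have $|\sigma^\top\nu|\le K\ell$ along the path, outside an event of conditional probability $O(\ell^k)$ for every $k$. Hence, in conditional $L^2$,

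$$\vartheta(S)=\vartheta(s)+\delta^{-1}\int_s^S\bar b(\tilde u(r))\,dr+o(1).$$

Use $u_1$ for a fraction $0$, $\frac12$ or $1$ of the time, and $u_2$ otherwise. This produces three distinct phases in an interval of length at most $\pi$. Their cosines are not all equal, and by compactness their spread is at least $c$. Let $u^+$ and $u^-$ select the largest and the smallest.

*Case 3: (H2)(b) holds, $\bar b(u_1)\ne\bar b(u_2)$, and $\bar a>0$.* Take $\delta=\ell^2$ and $\varepsilon_\ell=\ell^{3/2}$. Now (6.6) is too crude, and we compare with the solution $(X^0,Y^0,Z^0)$ for the constant continuation $u_1$. Denote its phase by $\vartheta^0$.

Because $\sigma$ is uncontrolled, $\Xi=X^{\tilde u}-X^0$ satisfies, in every conditional $L^k$,

$$\sup_r|\Xi(r)|=O(\delta),\qquad\nu\cdot\Xi(S)=\int_s^S\big[\bar b(\tilde u(r))-\bar b(u_1)\big]dr+O(\delta^{3/2}).$$

Using $|D^2h_\ell|\le K\ell^{-3/2}$, Taylor's formula gives

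$$h_\ell(X^{\tilde u}(S))-h_\ell(X^0(S))=\ell^{3/2}\,\Gamma^{\tilde u}e(\xi)+O(\ell^2),$$

where

$$\Gamma^{\tilde u}=\sin\vartheta^0(S)\;\delta^{-1}\int_s^S\big[\bar b(u_1)-\bar b(\tilde u(r))\big]dr.$$

At $(Y^0,Z^0)$ the two generators differ by at most $K|\Xi|(1+|Z^0|)+K(1+|Z^0|^\kappa)$. By (6.5) and Hölder's inequality, the time integral of this quantity has conditional $L^2$ norm $O(\ell^{2-\kappa/2})=o(\ell^{3/2})$.

The BSDE estimate now shows that the differences of $Y$ and $Z$ are $O(\ell^{3/2})$ in their usual norms. These differences contribute only $O(\sqrt\delta\,\ell^{3/2})$ to the integral of the generator. Thus (6.3) holds with $\hat y=Y^0(s)$ and $\rho^{\tilde u}=\mathbb E_s\Gamma^{\tilde u}$.

Let $u^\pm$ equal $u_1$, except that it switches to $u_2$ at $s'$ on the event

$$\pm\big[\bar b(u_1)-\bar b(u_2)\big]\sin\vartheta^0(s')>0.$$

The Gaussian approximation used in Case 1 gives

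$$\rho^{u^+}-\rho^{u^-}=\tfrac12\,|\bar b(u_1)-\bar b(u_2)|\,e^{-\bar a/2}\,\mathbb E_s|\sin\vartheta^0(s')|+O(\ell)\ge c.\qquad∎$$

### 6.4 From Bellman's Principle to Comparison

The decision maker at $s_\ell$ chooses the end of the segment that lowers $\varphi$. Under Bellman's principle, the decision maker at $t$ must agree with this choice.

**Proposition 6.4.** *Let (H1)–(H2) hold. Let $\mathcal O$ be a ball from Lemma 6.3, or any ball in case (H2)(c). Suppose that Bellman's principle holds at $(t,x)$ for all terminal functions near $\bar h\in C_b^\infty$. If $e\in C_c^\infty(\mathcal O;\mathbb R^m)$ and $\varphi_y(S,\cdot,\bar h)\,e\ge0$, then*

$$V(t,x;\bar h-\theta e)\le V(t,x;\bar h)+K\theta^2,\qquad0\le\theta\le1.\tag{6.7}$$

*The constant depends only on the coefficients and on bounds for $\|\bar h\|_\infty$ and $\|e\|_\infty$.*

*Proof.* Take $0\le\chi\in C_c^\infty(\mathcal O)$ equal to one on the support of $e$. By continuity of $V$, we may add a small positive multiple of $\chi\mathbf e_1$ to $e$. We may therefore assume

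$$e=\chi e_0,\qquad\varphi_y(S,\cdot,\bar h)\,e_0\ge c>0.$$

**Step 1. Cases (a) and (b).** Use the objects of Lemma 6.3. For the terminal function $h_\ell$, choose $u$ with $\mathcal R_t(u)+\mathcal R_s(u)\le\varepsilon_\ell^2$. Let $\Lambda$ be its adjoint process. We claim that

$$\mathbb E\big[(\Lambda(s)\cdot e(\xi))^-\big]\to0.\tag{6.8}$$

By (6.3), the cost of $u$ at time $s$ exceeds that of $u\oplus_su^-$ by

$$\varepsilon_\ell\Big[\chi(\xi)\,\varphi_y(S,\xi,\bar h(\xi))\,e_0(\xi)\,(\rho^u-\rho^{u^-})+o(1)\Big].$$

Put $M=\chi(\xi)(\rho^u-\rho^{u^-})^+$. The bound on $\mathcal R_s(u)$ gives $\mathbb EM\to0$. Since $M$ is bounded, $M\to0$ in $L^2$. By (6.4),

$$\chi(\xi)(\rho^{u^+}-\rho^u)\ge c\chi(\xi)-M.$$

Now switch from $u$ to $u^+$ at time $s$ on the event $E=\{\Lambda(s)\cdot e_0(\xi)<0\}$. This changes $Y(s)$ by $\mathbf 1_E(Y^{u^+}(s)-Y^u(s))$. Lemma 6.2 and the bound on $\mathcal R_t(u)$ give

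$$\begin{aligned}-\varepsilon_\ell^2&\le\varepsilon_\ell\,\mathbb E\big[\mathbf 1_E\,\Lambda(s)\cdot e_0(\xi)\,\chi(\xi)(\rho^{u^+}-\rho^u)\big]+o(\varepsilon_\ell)\\&\le-c\,\varepsilon_\ell\,\mathbb E\big[(\Lambda(s)\cdot e(\xi))^-\big]+K\varepsilon_\ell\,\mathbb E\big[|\Lambda(s)|M\big]+o(\varepsilon_\ell).\end{aligned}$$

Dividing by $\varepsilon_\ell$ proves (6.8).

**Step 2. Case (c).** Take $h_\ell=\bar h$ and $s=S-\ell$, and choose $u$ with $\mathcal R_t(u)+\mathcal R_s(u)\le\ell^2$. By (6.1),

$$Y^{\tilde u}(s)=\hat y+\ell\,c^{\tilde u}+O(\ell^{3/2}),\qquad c^{\tilde u}\in C(\xi):=\operatorname{conv}g\big(S,\xi,U,\bar h(\xi),\bar h_x(\xi)\sigma\big).$$

Here $\hat y=\bar h(\xi)+O(\ell)$ is independent of $\tilde u$.

Compare $u$ with two continuations that are constant in time and chosen measurably at $s$. One minimizes $\varphi_y(S,\xi,\bar h(\xi))$ over $C(\xi)$, and the other minimizes $\Lambda(s)$ over $C(\xi)$. The two regret bounds and Lemma 6.2 show that the nonnegative gaps

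$$\varphi_yc^u-\min_{c'\in C(\xi)}\varphi_yc',\qquad\Lambda(s)\cdot c^u-\min_{c'\in C(\xi)}\Lambda(s)\cdot c'$$

tend to zero in $L^1$.

Consider the compact set $\{(\xi,c^u,\Lambda):\xi\in\operatorname{supp}e,\ c^u\in C(\xi),\ |\Lambda|\le R\}$. By (H2)(c), the continuous function $(\Lambda\cdot e(\xi))^-$ vanishes wherever both gaps vanish on this set. Since $R$ is arbitrary and $\Lambda(s)$ has bounded moments, (6.8) follows.

**Step 3. Conclusion.** As $s\uparrow S$,

$$\mathbb E\big|\Lambda(S)\cdot e(X(S))-\Lambda(s)\cdot e(\xi)\big|\to0.$$

So (6.8) gives $\mathbb E[\Lambda(S)\cdot e(X(S))]\ge-o(1)$. Keep the control $u$, and apply Lemma 6.2 at time $S$ with $\zeta=-\theta e(X(S))$. We find

$$V(t,x;h_\ell-\theta e)\le V(t,x;h_\ell)+o(1)+K\theta^2.$$

Letting $\ell\to0$ proves (6.7). ∎

### 6.5 Proof of Theorem 2.4

Regrets are locally Lipschitz in $h$, uniformly in the control. Hence $\mathscr B(t_0,S)$ is closed.

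Suppose it contains the open ball of radius $r$ about $\bar h$. Let $x_0$ be the center of a ball $\mathcal O$ as in Proposition 6.4, and take any jet $(y,p,P)$ with $|y-\bar h(x_0)|<r$. There is $h_0\in C_b^\infty$ with this jet at $x_0$ and with $\|h_0-\bar h\|_\infty<r$. To obtain it, mollify $\bar h$ and modify the result on a small ball.

For $k\in C_c^\infty(\mathcal O;\mathbb R^{m-1})$ and $\theta\in[0,1]$, define $h_\theta$ by

$$h'_\theta=h_0'+\theta k,\qquad\varphi(S,\cdot,h_\theta)=\varphi(S,\cdot,h_0).\tag{6.9}$$

By (H1) this is a smooth path. If $\|k\|_\infty$ is small, it stays in the interior of $\mathscr B(t_0,S)$. Its velocity $\partial_\theta h_\theta$ is supported in $\mathcal O$ and is annihilated by $\varphi_y(S,\cdot,h_\theta)$.

Apply Proposition 6.4 at $h_\theta$ with $e=\pm\partial_\theta h_\theta$. Together with the Lipschitz continuity of $V$ in $h$, this gives

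$$V(t,x_0;h_{\theta'})\le V(t,x_0;h_\theta)+K|\theta'-\theta|^2,\qquad\theta,\theta'\in[0,1],\quad t\in[t_0,S).$$

Thus $V(t,x_0;h_\theta)$ is constant in $\theta$. Letting $t\uparrow S$ in (6.2), we see that $H$ takes the same value at the jets of all the $h_\theta$ at $x_0$.

The first two derivatives of $k$ at $x_0$ can be prescribed freely while $\|k\|_\infty$ stays small, and $k(x_0)$ can be any small vector. So at $(S,x_0)$, and for $|y-\bar h(x_0)|<r$, the Hamiltonian is independent of $(p',P')$ and locally constant in $y'$.

The points $x_0$ are dense and $H$ is continuous. Hence $H$ closes at time $S$ on $\{(x,y):|y-\bar h(x)|<r\}$. ∎

### 6.6 Proof of Theorem 2.3

Theorem 2.4 gives (i)$\Rightarrow$(iv), with closure at time $0$ following by continuity. Theorem 5.1 gives (iv)$\Rightarrow$(ii) and (iv)$\Rightarrow$(v). Taking a minimizing sequence gives (ii)$\Rightarrow$(i), and the scalar comparison theorem gives (v)$\Rightarrow$(iii).

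Finally, assume (iii). For any $h_0\in C_b^\infty$ and any $k\in C_c^\infty(\mathbb R^n;\mathbb R^{m-1})$, the functions (6.9) all have the same value function. Then (6.2) gives (iv). ∎
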